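# Bottleneck capacity expansion with a subquadratic number of optimization calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bottleneck capacity expansion problem, one chooses a feasible subset of an $n$-element ground set and raises its smallest capacity as far as a budget permits. We study arbitrary monotone cost functions under a sum budget. We assume two subroutines: one finds a feasible set of minimum weight, and the other finds how far one prescribed set can be expanded within a prescribed budget. We give a randomized algorithm which always finds an optimal solution and makes an expected number of $O(n^{3/2})$ calls of these subroutines, with $O(n^{5/2})$ further steps. Newton's method can need $n^2/9$ iterations. If the costs are real and their pairwise differences are monotone, a deterministic variant makes $O(n\log n)$ calls, and every algorithm with black-box access to the feasible sets needs $\Omega(n)$. For integer capacities, the bound $O(n^{3/2})$ extends to budget constraints over any $d$-monoid, provided that divisors can be computed and the second subroutine is available for an additive form of the costs.

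**Keywords:** Capacity expansion, bottleneck problem, randomized algorithm, Newton's method, algebraic optimization.

**Mathematics Subject Classification.** 90C27, 90C31, 68W20.

## 1. Introduction

The throughput of a route, a communication tree or a production line is limited by its weakest component. A planner with a fixed budget must decide which components to use and how far to enlarge them. The cost of an enlargement is seldom proportional to its size. Fixed charges, discounts and changes of technology may leave monotonicity as the only reliable property of the cost functions.

Two special cases of this decision are often easy. If the target capacity is fixed, one has to find a feasible set of minimum weight. If the feasible set is fixed, one has to solve a monotone inequality in one variable. We ask how many problems of these two kinds must be solved in order to choose the set and the capacity together.

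Burkard, Klinz and Zhang [3] introduced a general model for this *bottleneck capacity expansion problem*, BCEP. For continuous piecewise linear costs and a sum budget, they solve $O(n^2\log^2 n)$ minimum weight problems after a search through the breakpoints. For other costs they simulate the optimization algorithm parametrically. This restricts both the operations of that algorithm and the number of intersections between sums of cost functions.

We show that an expected number of $O(n^{3/2})$ problems suffices for arbitrary monotone costs under a sum budget. The optimization algorithm is used as a black box, and only with nonnegative weights.

The idea is as follows. Up to factors polynomial in $n$, only $O(n)$ orders of magnitude matter when solutions are compared at the optimal capacity. Bisection passes each of them quickly, but the distances between them are unbounded. To cross such a distance, we must bring the cost of every relevant element close to its final value. A Newton step may achieve this for only one or two elements. We therefore also ask for a good solution through a *randomly chosen* element. Expanding that solution settles the chosen element and every element whose cost approaches its final value earlier. About $\sqrt n$ steps of each kind then suffice.

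**Outline of the paper.** Section 2 describes the model and earlier work. Section 3 contains the randomized algorithm and the main result, Theorem 3.5. In Section 4 we obtain a deterministic bound of $O(n\log n)$ for real costs with monotone differences. After a binary search, this covers piecewise polynomial costs. Section 5 treats integer capacities and budgets over $d$-monoids, and shows that an algorithm for the ordinary sum problem is enough there. Section 6 gives the lower bounds, and Section 7 states what remains open.

## 2. Bottleneck capacity expansion with monotone costs

### 2.1. The model and the two subroutines

Let $E$ have $n\ge3$ elements, and let $\mathcal F$ be a nonempty family of *feasible* subsets of $E$. Costs lie in a totally ordered commutative semigroup $(H,\oplus,\preceq)$ with neutral element $0$, whose composition is compatible with the order. The budget is $B\succeq0$.

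The possible target capacities, called *levels*, range from $0$ to a given bound $T$. Raising the capacity of $e$ to at least $t$ costs $f_e(t)$, where $f_e$ is nondecreasing and $f_e(0)=0$. A set $F$ is *affordable at level $t$* if

$$\bigoplus_{e\in F}f_e(t)\preceq B .$$

By [3, Section 2.4], the BCEP asks for the highest level at which some feasible set is affordable. We call $F\in\mathcal F$ *optimal* if it is affordable at every level at which any feasible set is affordable. An optimal set exists even when the supremum of these levels is not attained.

Until Section 5, the budget is a sum budget in one of two settings.

**(R)** The levels form the real interval $[0,T]$, and the costs lie in $G=\mathbb R$.

**(Z)** The levels are $0,1,\dots,T$, and the costs lie in a totally ordered vector space $G$ over $\mathbb Q$.

For $w\in G^E$ and $S\subseteq E$, write $w(S)=\sum_{e\in S}w_e$. We use two subroutines.

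- An *optimization call* receives nonnegative weights $w\in G^E$ and returns a set $F\in\mathcal F$ minimizing $w(F)$.
- A *threshold call* receives $S\subseteq E$ and $b\ge0$ and returns $\sup\{t:\sum_{e\in S}f_e(t)\le b\}$.

Thus a threshold call solves a BCEP with only one feasible set. By a *step* we mean an arithmetic operation, a comparison, the choice of a random element, or the evaluation of one cost function. In (R) we may also evaluate the one-sided limits $f_e(t-)$ and $f_e(t+)$, where $f_e(0-)=0$ and $f_e(T+)=f_e(T)$.

### 2.2. Some examples

Setting (R) includes the linear, step, fixed-charge and piecewise linear costs of [3]. It also allows infinitely many jumps, and sums of cost functions which intersect infinitely often. Setting (Z) includes lexicographic budgets with $G=\mathbb R^k$.

Since the weights are nonnegative, optimization calls can be answered efficiently for paths and cuts, as well as for spanning trees, assignments and perfect matchings. A threshold call does not involve $\mathcal F$. For polynomial costs, for instance, it amounts to solving one polynomial equation.

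### 2.3. Previous and related results

Zhang, Yang and Lin [12] studied linear expansion costs. The general algorithm of [3] uses Megiddo's parametric search [9]. It makes $O(T_A\log(K+1))$ optimization calls, where $T_A$ is the number of steps of a suitably restricted optimization algorithm, and $K$ bounds the number of intersections and jumps of two composed cost functions.

Linear costs lead to fractional combinatorial optimization. There, Radzik [10] bounded the number of Newton iterations by $O(n^2\log^2n)$, and Wang, Yang and Zhang [11] improved this to $O(n^2\log n)$. Dadush, Koh, Natura and Végh [6] obtained $O(n\log n)$ by adding a look-ahead step. These analyses use the concavity of the parametric optimum, which fails for general monotone costs.

We use a variant of Goemans' lemma on geometrically decreasing sums (see [10]). The probing step of our algorithm resembles the look-ahead in [6]. The principle that a random sample of size $\sqrt n$ leaves about $\sqrt n$ items to be treated is familiar from Clarkson's algorithm for linear programming [5].

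Algebraic optimization over $d$-monoids goes back to Burkard, Hahn and Zimmermann [2] and is developed in [13]. Section 5 combines Chang's representation theorem [4] with the rounding method of Frank and Tardos [7].

### 2.4. Reformulation as a search along a chain

The vectors $f(t)=(f_e(t))_{e\in E}$ form a chain in the componentwise order. We fill its gaps as follows. In (R), we add the straight segments from $f(t-)$ to $f(t)$ and from $f(t)$ to $f(t+)$. In (Z), we join $f(t)$ to $f(t+1)$ by a staircase which raises the coordinates one at a time, in a fixed order.

The result is a chain $X\subseteq G^E$ with least point $0$ and greatest point $\bar x=f(T)$.

**Lemma 2.1.** *For $S\subseteq E$ and $b\ge0$, there is a greatest point $x\in X$ with $x(S)\le b$, denoted by $\tau(S,b)$. It satisfies $x(S)=b$ unless it equals $\bar x$. It can be computed with one threshold call and $O(n)$ steps.*

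*Proof.* Let $t$ be the answer to the threshold call.

In (R), the cost of $S$ is at most $b$ at $f(t-)$. It exceeds $b$ on all segments belonging to levels above $t$. If $t<T$, it is at least $b$ at $f(t+)$. The required point therefore lies on one of the two segments at $t$, and linear interpolation finds it.

In (Z), the required point is $\bar x$ if $t=T$. Otherwise take the first stair after $f(t)$ at whose upper end the cost of $S$ exceeds $b$, and raise its coordinate until that cost equals $b$. □

Put $\tau(F)=\tau(F,B)$. The set $F$ is affordable at level $t$ exactly when $f(t)\le\tau(F)$. Hence it suffices to find a set attaining

$$x^*=\max_{F\in\mathcal F}\tau(F).$$

For $x\in X$, one optimization call with weights $x$ decides whether $x\le x^*$, since this holds exactly when the minimum weight is at most $B$. We refer to this as *testing* $x$. The set returned by a test of $x^*$ is optimal.

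## 3. A randomized Newton approach for arbitrary monotone cost functions

### 3.1. Technical preliminaries

We first test $\bar x$, and stop if $x^*=\bar x$. From now on let $x^*\ne\bar x$. By Lemma 2.1, every feasible set $F$ costs exactly $B$ at the point $\tau(F)$. Its *surplus*

$$s(F)=x^*(F)-B$$

is therefore nonnegative. If $\tau(F)\le x\le x^*$, then $x(F)\ge B$, and so

$$x^*_e-x_e\le s(F)\qquad\text{for all }e\in F. \tag{1}$$

We call $0$, the surpluses $s(F)$ for $F\in\mathcal F$, and the coordinates $x^*_e$ the *critical values*. They occur only in the analysis.

**Lemma 3.1.** *If positive critical values $\sigma_1,\dots,\sigma_m$ satisfy $\sigma_{j+1}\le\sigma_j/(n+1)$ for all $j<m$, then $m<3(n+1)$.*

*Proof.* Put $D=n+1\ge4$, and suppose that there is such a sequence with $m=3D$. Each $\sigma_j$ is the scalar product of $(x^*,-B)$ with some $v_j\in\{0,1\}^D$.

Consider the $D^{3D}$ sums $\sum_jk_j\sigma_j$ with $k_j\in\{0,\dots,D-1\}$. They are distinct, because $(D-1)\sum_{l>j}\sigma_l<\sigma_j$ for every $j$. Hence the vectors $\sum_jk_jv_j$ are distinct too. But their entries are nonnegative integers below $3D^2$, and $(3D^2)^D<D^{3D}$. □

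### 3.2. The algorithm

Fix a set $F^*\in\mathcal F$ with $\tau(F^*)=x^*$. The algorithm maintains a point $x\in X$, a set $L\subseteq E$ and a *radius* $\delta>0$ such that

$$x\le x^*,\qquad F^*\subseteq L,\qquad x^*(L)-x(L)\le\delta. \tag{2}$$

Initially $x=0$, $L=E$ and $\delta=\bar x(E)$. The following three steps form one *round*, and rounds are repeated until the algorithm stops.

1. **Newton step.** Find a feasible set $F\subseteq L$ minimizing $x(F)$, and put $h=B-x(F)$.
   - If $h=0$, use binary search to find the greatest of the points $\tau(\{e\},x_e)$, $e\in L$, which is at most $x^*$. Return the set obtained by testing this point, and stop.
   - Otherwise set $x:=\tau(F)$.

2. **Sampling step.** Choose $e\in L$ uniformly at random. If $x_e<2\delta$, go to Step 3. Otherwise lower the weight of $e$ from $x_e$ to $x_e-2\delta$ for one call, and find a feasible set $F'\subseteq L$ of minimum weight.
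   - If $e\notin F'$, delete $e$ from $L$.
   - If $e\in F'$, set $x:=\max\{x,\tau(F')\}$.

3. **Probing step.** Put $\gamma=\min\{\delta/2,\,2nh\}$ and test $y=\tau(L,\,x(L)+\gamma)$.
   - If $y>x^*$, set $\delta:=\gamma$.
   - If $y\le x^*$, delete from $L$ all elements $e'$ with $y_{e'}-x_{e'}>h$. Then set $x:=y$ and $\delta:=\delta-\gamma$.

To restrict the calls in Steps 1 and 2 to $L$, we give all other elements the weight $2B$. This works because $F^*$ has weight at most $B$. (If $B=0$, the algorithm stops in its first step, while $L=E$.)

Call a round *regular* if it neither stops nor deletes an element. At most $n+1$ rounds are not regular.

**Lemma 3.2.** *The algorithm maintains (2), and the set it returns is optimal. The radius never increases. A regular round replaces it by $\min\{\delta/2,2nh\}$.*

*Proof.* In Step 1 we have $x(F)\le x(F^*)\le B$. Hence $h\ge0$ and $x\le\tau(F)\le x^*$. If $h=0$, then $x(F^*)=B$, and therefore

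$$x^*=\min_{e\in F^*}\tau(\{e\},x_e).$$

Here $F^*$ is nonempty because $x^*\neq\bar x$. So the binary search finds $x^*$.

In Step 2, every feasible set $S\subseteq L$ has $x(S)\ge x^*(S)-\delta\ge B-\delta$. If $e\in F^*$, the modified weight of $F^*$ is at most $B-2\delta$, and so $F'$ must contain $e$. Thus no element of $F^*$ is deleted. The new point is at most $x^*$, since $F'$ is feasible.

In Step 3, if $y>x^*$, then $x^*(L)\le y(L)\le x(L)+\gamma$, as required. If $y\le x^*$, then $y(L)=x(L)+\gamma$ by Lemma 2.1, which justifies the new radius. The cost of $F^*$ was at least $B-h$ at the start of the round and is at most $B$ at $y$. Hence no element of $F^*$ has risen by more than $h$, and none is deleted.

Finally, if $y\le x^*$ and $\gamma=2nh$, some element of $L$ rises by at least $2h$ and is deleted. So in a regular round either $y>x^*$ or $\gamma=\delta/2$. In both cases the new radius is $\gamma$. □

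### 3.3. The number of rounds

Consider a round which does not stop, and let $\delta$ be its initial radius. Its *scale* $\sigma$ is the largest critical value not exceeding $3\delta$. The scales never increase from one round to the next.

We call the round *near* if $\delta\le2n^2\sigma$, and *far* otherwise. The far rounds with a common scale form a *stage*.

**Lemma 3.3.** *There are $O(n\log n)$ regular near rounds and at most $3(n+1)$ stages.*

*Proof.* A near round has a positive scale. Put $J=\lceil\log_2(6n^2(n+1))\rceil$ and select every $J$-th regular near round. Regular rounds at least halve the radius. Thus two successive selected rounds, with radii $\delta,\delta'$ and scales $\sigma,\sigma'$, satisfy

$$\sigma'\le3\delta'\le\frac{3\delta}{2^J}\le\frac{6n^2\sigma}{2^J}\le\frac{\sigma}{n+1}.$$

By Lemma 3.1 there are at most $3(n+1)J$ regular near rounds.

Now let $\sigma>\sigma'$ be the scales of two stages, and let $\delta'$ be the radius of a round in the second. Then $\sigma>3\delta'>6n^2\sigma'$. By Lemma 3.1, fewer than $3(n+1)$ stages have a positive scale. At most one has scale $0$. □

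Fix a stage with scale $\sigma$. Call $e\in L$ *open* if

$$x^*_e-x_e>\sigma .$$

Since $x$ increases and $L$ decreases, the set of open elements can only shrink during the stage.

**Lemma 3.4.** *Every regular round of the stage has the following properties.*

*(a) It reduces the number of open elements, or it is the last round of the stage.*

*(b) The element chosen in Step 2 is not open at the end of the round.*

*Proof.* (a) Let $x$ be the point at the start of the round. The set $F$ of Step 1 satisfies $x(F)\le B$, so $s(F)\le\delta$ by (2). Since $s(F)$ is a critical value, it follows that $s(F)\le\sigma$. By (1), no element of $F$ is open after Step 1.

If no element of $F$ was open before Step 1, then

$$h=B-x(F)\le x^*(F)-x(F)\le n\sigma .$$

By Lemma 3.2 the new radius is at most $2n^2\sigma$. Every later round with scale $\sigma$ is therefore near.

(b) Suppose that $e$ is open when it is chosen. Then the critical value $x^*_e$ exceeds $\sigma$, and hence it exceeds $3\delta$. By (2) we have $x_e>2\delta$, so the call in Step 2 is made. As the round is regular, $e\in F'$.

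The modified weight of $F'$ is at most that of $F^*$, which is at most $B$. Thus $x(F')\le B+2\delta$ and $s(F')\le3\delta$. It follows that $s(F')\le\sigma$. After Step 2 we have $x\ge\tau(F')$, and (1) shows that $e$ is not open. □

By part (a), a stage has at most $n+1$ regular rounds. The algorithm therefore stops after $O(n^2)$ rounds, whatever the random choices are.

To bound the expectation, put $q=\lceil\sqrt n\,\rceil$. Call a far round *crowded* if it starts with more than $q$ open elements. By part (a), each stage has at most $q+1$ regular rounds which are not crowded.

In a crowded round, associate with each open element $e$ the set

$$X_e=\{y\in X: y_e\ge x^*_e-\sigma\}.$$

The element ceases to be open when $x$ enters $X_e$. These sets are final segments of the chain $X$, so they are totally ordered by inclusion. Mark the $q$ open elements with the smallest sets $X_e$, breaking ties by a fixed rule. Call the round *successful* if Step 2 chooses a marked element. The marks are determined before this choice. Conditional on the past, a crowded round is thus successful with probability at least $q/n$.

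At most $n$ successful rounds delete an element. At the end of any other successful round, part (b) gives $x\in X_e$ for a marked element $e$. Then $x\in X_{e'}$ for every unmarked open element $e'$. At most $q$ elements remain open, and no later round of the stage is crowded.

Hence there are at most $n+3(n+1)$ successful rounds in total. The expected number of crowded rounds is consequently at most $(4n+3)n/q$.

Adding the non-regular rounds, the regular near rounds, the regular far rounds which are not crowded, and the crowded rounds, we obtain the expected bound

$$(n+1)+O(n\log n)+3(n+1)(q+1)+\frac{(4n+3)n}{q}=O(n^{3/2}).$$

Each round except the last uses at most three calls of each kind and $O(n)$ steps. The last uses at most $n$ threshold calls, $O(\log n)$ optimization calls and $O(n^2)$ steps. This proves our main result.

**Theorem 3.5.** *Consider a BCEP with arbitrary monotone cost functions in setting (R) or (Z). The algorithm above always returns an optimal set. In expectation, it makes $O(n^{3/2})$ optimization calls and threshold calls, and performs $O(n^{5/2})$ further steps.*

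One additional threshold call gives the optimal level.

## 4. A deterministic approach for cost functions with monotone differences

In this section we work in setting (R). Suppose that we are given levels

$$0=t_0<t_1<\dots<t_m=T$$

such that, on each open interval $(t_j,t_{j+1})$, every difference $f_e-f_{e'}$ is nondecreasing or nonincreasing. We can then replace the random choice by an explicit one.

As before, assume $x^*\ne\bar x$. Binary search among the points $f(t_j-)$, $f(t_j)$ and $f(t_j+)$ uses $O(\log(m+1))$ tests and yields consecutive points $p,p'$ with $p\le x^*<p'$. The part of $X$ between them is either a straight segment or lies over one of the open intervals. In both cases, every difference of two coordinates is monotone along it. Consequently,

$$p'_e-p_e\ge p'_{e'}-p_{e'}\quad\Longrightarrow\quad x^*_e-x_e\ge x^*_{e'}-x_{e'} \tag{3}$$

for all $x\in X$ with $p\le x\le x^*$.

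Start the algorithm with $x=p$ and $\delta=p'(E)-p(E)$. In Step 2, choose an element $e\in L$ maximizing $p'_e-p_e$. Lemmas 3.2–3.4 do not depend on how $e$ is chosen.

By Lemma 3.4(b) and (3), no element is open after the first regular round of a stage. By Lemma 3.4(a), each stage then has at most two regular rounds. Lemma 3.3 now gives the following result.

**Theorem 4.1.** *In setting (R), suppose that a partition of $[0,T]$ into $m$ intervals is given, in the interior of each of which all differences $f_e-f_{e'}$ are monotone. Then the BCEP can be solved deterministically with $O(n\log n+\log m)$ optimization calls and $O(n\log n)$ threshold calls, and with $O(n^2\log n+n\log m)$ further steps.*

For example, let the costs be piecewise polynomials of degree at most $d\ge1$, with $r$ pieces in total and with jumps allowed. Take as the $t_j$ the breakpoints and the isolated zeros of the derivatives of the differences. Their number is polynomial in $n$, $r$ and $d$. So $O(n\log n+\log(rd))$ optimization calls suffice. Apart from the initial search, this equals the bound of [6] for linear costs.

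## 5. Budget constraints over $d$-monoids

We return to the algebraic model, with integer levels. The semigroup $H$ is a *$d$-monoid* if, whenever $a\preceq b$, there is a *divisor* $d$ with $a\oplus d=b$. We may take $d\succeq0$, since a negative divisor can be replaced by $0$. Ordered groups, the bottleneck composition, $p$-norms and truncated addition are examples.

A composition, a comparison in $H$, and the computation of a divisor each count as one step. We assume no cancellation law.

### 5.1. An additive form of the budget constraint

An *effect algebra* is a set with a commutative and associative partial addition and with elements $0$ and $1$ satisfying two conditions. Each $a$ has exactly one $a'$ with $a+a'=1$, and $a+1$ is defined only for $a=0$. It is ordered by putting $a\le b$ if $a+c=b$ for some $c$.

We use the following form of Chang's theorem [4]; see also [1].

*A totally ordered effect algebra admits an order isomorphism $\varphi$ onto an interval $[0,\beta]$ of a totally ordered abelian group. The sum $a+b$ is defined exactly when $\varphi(a)+\varphi(b)\le\beta$, and then $\varphi(a+b)=\varphi(a)+\varphi(b)$.*

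**Lemma 5.1.** *Let $H$ be a $d$-monoid and $B\succeq0$. There are a totally ordered $\mathbb Q$-vector space $G$, an element $\beta>0$, and a nondecreasing map $\varphi:\{a\in H:a\succeq0\}\to G$ with $\varphi(0)=0$ such that*

$$a_1\oplus\dots\oplus a_k\preceq B\iff\varphi(a_1)+\dots+\varphi(a_k)\le\beta \tag{4}$$

*for all $a_1,\dots,a_k\succeq0$. Rational linear combinations of $\beta$ and values of $\varphi$ can be formed and compared in a number of steps polynomial in the total bit length of the coefficients.*

*Proof.* We put $\varphi(a)=2\beta$ for $a\succ B$. If $B\oplus B=B$, take $G=\mathbb Q$, $\beta=1$, and $\varphi=0$ on $[0,B]$.

Otherwise let $A=\{d\succeq0:B\oplus d=B\}$. This set is closed under $\oplus$. For $a,b\succeq0$, write $a\sim b$ if $a\preceq b\oplus d$ and $b\preceq a\oplus d$ for some $d\in A$. This is a congruence, and $[0,B]$ is a union of its classes. On these classes, define a partial addition by $a\oplus b$ whenever $a\oplus b\preceq B$. It is commutative and associative. Moreover, $a\oplus B\preceq B$ implies $a\sim0$.

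For each $a\in[0,B]$, a divisor gives $a'\in[0,B]$ with $a\oplus a'=B$. To prove uniqueness, suppose that $a\oplus b\sim B\sim a\oplus c$, where $c=b\oplus r$ and $r\succeq0$. Choose $d\in A$ with $B\preceq a\oplus b\oplus d$. Then

$$B\o} r\preceq a\oplus c\oplus d\preceq B\oplus d=B ,$$

that is, $B\oplus r\preceq B$. Hence $r\in A$ and $b\sim c$.

The classes thus form an effect algebra, which is totally ordered by the divisor rule. Apply Chang's theorem and embed the group in its divisible hull $G$. We have $\beta>0$ because $B\notin A$, and (4) follows by induction on $k$.

Represent the elements needed in a computation as $(k\beta+\varphi(a))/l$, with integers $k$ and $l\ge1$ and with $a\in[0,B]$. The operations are as follows.

- *Negation.* We have $-\varphi(a)=-\beta+\varphi(a')$.
- *Addition.* If $a\oplus b\preceq B$, then $\varphi(a)+\varphi(b)=\varphi(a\oplus b)$. Otherwise $a'\preceq b$, and the sum is $\beta+\varphi(d)$, where $a'\oplus d=b$.
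- *Comparison.* We have $k\beta+\varphi(a)\le0$ exactly when $k<0$, or $k=0$ and $B\oplus a=B$.

Integer multiples are obtained by repeated doubling. □

### 5.2. Reduction to the ordinary sum problem

It remains to answer optimization calls with weights in $G$. The method of Frank and Tardos [7] applies. We include the argument because elements of $G$ cannot be divided by one another.

We use the following result of [8]. Given $r\in\mathbb Q^n$ and a rational $0<\varepsilon<1$, one can find in polynomial time $p\in\mathbb Z^n$ and an integer $1\le q\le2^{n(n+1)/4}\varepsilon^{-n}$ with $\|qr-p\|_\infty\le\varepsilon$.

**Lemma 5.2.** *Given $w\in G^E$, one can compute in polynomially many steps an integer vector $\hat w$ of polynomial bit length such that $\hat w\cdot z$ and $w\cdot z$ have the same sign for all $z\in\{-1,0,1\}^E$.*

*Proof.* We use induction on the size of the support of $w$. If $w=0$, take $\hat w=0$. Otherwise put $M=\max_e|w_e|$ and $Q=2^{n^2}(4n)^n$.

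By bisection, find rationals $r_e\in[-1,1]$ with $|w_e-r_eM|\le M/(4nQ)$. Choose $r_e$ exactly when $w_e\in\{0,M,-M\}$. Apply the quoted result with $\varepsilon=1/(4n)$, and put $w'=qw-Mp$.

Then $|w'_e|\le M/(2n)$ for all $e$, and $w'$ has smaller support than $w$. Since

$$q\,(w\cdot z)=(p\cdot z)M+w'\cdot z,\qquad |w'\cdot z|\le M/2,$$

the sign of $w\cdot z$ is that of $p\cdot z$ if this integer is nonzero, and that of $w'\cdot z$ otherwise.

Obtain $\hat w'$ recursively and put $\hat w=(n\|\hat w'\|_\infty+1)p+\hat w'$. There are at most $n$ levels of recursion, and each adds $O(n^2)$ bits. □

The vectors $w$ and $\hat w$ have the same minimizers in $\mathcal F$, and $w\ge0$ implies $\hat w\ge0$. We may therefore run the algorithm of Section 3 on the costs $\varphi\circ f_e$ with budget $\beta$. Its coefficients have polynomial bit length, since it performs at most $O(n^2)$ rounds. We obtain:

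**Theorem 5.3.** *Consider a BCEP with integer levels and arbitrary monotone costs in a $d$-monoid whose compositions, comparisons and divisors can be computed. Suppose that threshold calls are available for the costs $\varphi\circ f_e$. Then an optimal set can be found with an expected number of $O(n^{3/2})$ threshold calls and ordinary sum problems over $\mathcal F$, and with polynomially many further steps. The weights in the sum problems are nonnegative integers whose bit length is polynomial in $n$.*

Bisection over the levels always supplies these threshold calls, with $O(\log(T+1))$ evaluations of the cost vector and no optimization call. At a fixed level, Lemmas 5.1 and 5.2 show that one ordinary sum problem decides whether the algebraic budget can be met. This holds for every family $\mathcal F$.

## 6. Lower bounds

### 6.1. A linear lower bound for black-box algorithms

We construct fixed real cost functions with monotone differences, and families $\mathcal F_z$ indexed by $z\in\{0,1\}^m$. The optimal solution will determine $z$, whereas an optimization call will reveal only two bits of $z$ on average.

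Let $m\ge2$, $T=1$, $B=m(8m+2)$ and $\varepsilon=1/(20B)$. For $\xi\in\{0,1\}^m$, put

$$\alpha(\xi)=B+\sum_{i=1}^m\xi_i\varepsilon^i,\qquad t_\xi=B/\alpha(\xi)\in[\tfrac12,1].$$

For $1\le i\le m$ and $j\in\{0,1\}$, let $d_{ij}(t)$ be the distance from $t$ to the set $\{0\}\cup\{t_\xi:\xi_i=j\}$. If $\xi_i\ne z_i$, then $|\alpha(\xi)-\alpha(z)|\ge\varepsilon^i/2$. Since $\alpha\le2B$, it follows that

$$d_{i,z_i}(t_z)=0,\qquad d_{i,1-z_i}(t_z)\ge\frac{\varepsilon^i}{8B}. \tag{5}$$

The ground set consists of $n=5m$ elements $r_i$, $u_{ij}$ and $v_{ij}$. With $\nu_{ij}=4i-2j$, their costs are

$$f_{r_i}(t)=\varepsilon^it,\qquad f_{u_{ij}}(t)=\nu_{ij}t+d_{ij}(t),\qquad f_{v_{ij}}(t)=(8m+2-\nu_{ij})t .$$

The numbers $\nu_{ij}$ are $2,4,\dots,4m$, and each $d_{ij}$ is $1$-Lipschitz. Thus all cost functions and all their differences are monotone.

For $\xi,\eta\in\{0,1\}^m$, put

$$S(\xi,\eta)=\{r_i:\xi_i=1\}\cup\{u_{i,\eta_i},v_{i,\eta_i}:1\le i\le m\}.$$

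Its cost at level $t$ is $\alpha(\xi)t+\sum_id_{i,\eta_i}(t)$. Let $\mathcal F_z$ consist of $S(z,z)$ and the members of the families

$$\mathcal D_i=\{S(\xi,\eta):\ \xi_l=z_l\text{ for }l\le i,\ \ \eta_l=z_l\text{ for }l<i,\ \ \eta_i\ne z_i\},\qquad 1\le i\le m .$$

The set $S(z,z)$ is affordable exactly up to $t_z$. By (5), every member of $\mathcal D_i$ costs at least

$$B-2\varepsilon^{i+1}+\frac{\varepsilon^i}{8B}>B$$

at that level. Hence $S(z,z)$ is the unique optimal set.

Let the optimization routine break ties by preferring $\mathcal D_1$, then $\mathcal D_2$, and so on, with $S(z,z)$ last. Within a family, it uses a fixed order. Given weights $w$, choose $j_i\in\{0,1\}$ so that $\{u_{i,j_i},v_{i,j_i}\}$ is a cheapest of the two pairs with index $i$.

Suppose that $z_i\ne j_i$. Changing $\eta_i$ to $j_i$ turns $S(z,z)$, or any member of $\mathcal D_l$ with $l>i$, into a member of $\mathcal D_i$ of no greater weight. The answer then lies in $\mathcal D_1\cup\dots\cup\mathcal D_i$ and depends only on $z_1,\dots,z_i$.

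Now choose $z$ uniformly at random, and consider a deterministic algorithm making at most $k$ calls. At each call, reveal further bits of $z$ in order, until a new bit $z_i$ differs from $j_i$ or no bits remain. The revealed bits determine the answer, and the other bits remain uniformly distributed.

Each call reveals at most two new bits in expectation. By Markov's inequality, at least $m-1$ bits are revealed with probability at most $2k/(m-1)$. If fewer are revealed, the algorithm is correct with conditional probability at most $1/4$. A success probability of $2/3$ therefore requires $k\ge5(m-1)/24$. Averaging over the random choices gives the same bound for randomized algorithms.

**Theorem 6.1.** *Suppose that an algorithm accesses $\mathcal F$ only through optimization calls and solves every instance with probability at least $2/3$. Then it needs $\Omega(n)$ calls in the worst case. This holds even if the costs are real, known in advance, and have monotone differences on the whole range of levels.*

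Thus Theorem 4.1, for a single interval, is optimal up to a factor $O(\log n)$. The order of the lower bound cannot be raised without limiting the other work: binary search among all $2^n$ points $\tau(S)$, $S\subseteq E$, uses only $O(n)$ optimization calls.

### 6.2. A quadratic lower bound for Newton's method

For integer levels, Newton's method finds a cheapest feasible set and moves to the first level at which this set is not affordable. We show that this iteration alone does not achieve the bound of Theorem 3.5.

Take $n=3k$ elements $u_p,v_p,g_p$, $1\le p\le k$. For $i=(s-1)k+p$ with $1\le s,p\le k$, put

$$P_i=\{u_p,v_{p+s}\},\qquad F_i=P_i\cup\{g_s\},$$

where the index of $v$ is read modulo $k$. The pairs $P_i$ are distinct, and those with the same $s$ are disjoint. Let $\mathcal F=\{F_1,\dots,F_{k^2}\}$, $B=2$ and $T=k^2+1$. For $t\ge1$, define $f_{g_s}(t)=\frac12 10^{-sk}$ and, for the other elements,

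$$f_e(t)=1-\sum_{l\ge t:\ e\in P_l}10^{-l}.$$

The budget left over by $F_i$ at level $t$ is

$$\sum_{l\ge t}10^{-l}|P_l\cap P_i|-\tfrac12 10^{-sk}.$$

It is at least $\frac32 10^{-t}$ if $i=t$, and at most $\frac{11}9 10^{-t}$ otherwise. So $F_t$ is the unique cheapest set at level $t$, for $1\le t\le k^2$.

At level $i+1$, only indices $l>sk$ contribute to the sum for $F_i$. The budget left over is then at most $(\frac29-\frac12)10^{-sk}<0$. The method therefore advances by exactly one level in each iteration.

**Proposition 6.2.** *For every $n$ divisible by $3$, there is an instance with monotone real costs and integer levels on which Newton's method, started at level $1$, needs at least $n^2/9$ iterations.*

## 7. Conclusion

Under a sum budget, monotonicity of the costs is enough to reduce the BCEP to an expected number of $O(n^{3/2})$ problems in which either the weights or the set are fixed. For integer capacities, the same bound holds over $d$-monoids under the computational assumptions of Theorem 5.3. For real costs with monotone differences, we have determined the necessary number of optimization calls up to a logarithmic factor.

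We have not closed the gap for arbitrary monotone costs. When the remaining work must be polynomial, the necessary number of optimization calls lies between $\Omega(n)$ and $O(n^{3/2})$. It also remains open whether a deterministic algorithm can achieve $O(n^{2-\varepsilon})$ calls, for some $\varepsilon>0$, under this restriction.
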